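# Generalization errors of the perceptron learning rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perceptron learning rule stops at a separating plane, but it has not been known at which one, and so the exact form of its generalization error has remained open. We solve the problem for a fixed number $m$ of inputs, when $t\to\infty$ examples are presented repeatedly at random. The number of corrections is of order $t^{2(m-1)/(m+1)}$, and we find its limit law. Given the examples, the final plane is asymptotically uniform among all separating planes, for every fixed learning rate. The rule therefore performs Gibbs learning. Its generalization error is asymptotic to $G/t$, where $G$ is an explicit functional of the extreme values of the inputs. It equals $2/3$ for two inputs and always lies between $0.588(m-1)$ and $2(m-1)/3$.

## 1. Introduction

A learning rule which fits its examples has chosen one of many networks that fit them, and its generalization error depends on that choice. Even for Rosenblatt's perceptron rule [16] the choice has not been identified. For $m$ inputs and $t$ examples there are four lines of work.

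• The Vapnik–Chervonenkis (VC) theory treats all separating planes alike. For isotropic log-concave inputs it gives an error $\mathrm O(m/t)$ [2], but no coefficient. Similarly, Novikoff's theorem [15] bounds the number of corrections through the inverse square of the margin, which is of order $t^2$ for random examples; see also [4].

• Statistical mechanics usually replaces the rule by *Gibbs learning*, in which a separating plane is drawn uniformly at random. For spherical inputs, as $m\to\infty$ with $t/m$ fixed and large, the error is about $0.62m/t$ [19, 3]. Billiards [17] and perceptrons with injected noise [5] have been devised to simulate this learner. The rule itself has been solved on-line, where each example is used once and the error decays only as $t^{-1/3}$ [13].

• For fixed $m$, Amari [1] proved that the entropic error of Gibbs learning has a universal coefficient. Ikeda and Amari [10] studied the set of solutions by stochastic geometry.

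• Feng [8] asked for the exact coefficient of the perceptron rule and brought extreme value theory to the problem. His calculation assumes that the final plane passes through $m$ examples ('worst learning'). It also assumes that the coefficient is independent of the input distribution.

Here we analyse the rule itself, with no assumption on where it stops. We prove that it is asymptotically an exact Gibbs sampler and obtain the law of its number of corrections (theorem 1). The coefficient follows (theorem 2), also for the perceptron with threshold considered in [8] (theorem 3). The rule is stochastic gradient descent on the loss $\max(0,-w\cdot z)$, so this is a case in which the resemblance between stochastic gradient descent and Bayesian sampling, observed numerically in [14], becomes exact. By contrast, gradient descent on the logistic loss selects the plane of maximal margin [20].

The mechanism is simple. After $n$ corrections the weight along the target is of order $\sqrt n$, while the other $m-1$ weights keep making jumps of order one around the origin. In these coordinates the solutions form a hole of diameter $\sqrt n/t$. It is hit when $n(\sqrt n/t)^{m-1}$ is of order one. The hole is then still much smaller than a jump, so no point in it is preferred. The difficulty is that the jumps are discrete, are reused, and come from the examples that define the hole. We overcome it with a local limit theorem which holds for a typical fixed sample and all relevant starting points at once (lemma 7).

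## 2. The set-up

### 2.1. The model

Fix $m=d+1\ge2$. The inputs $\xi(1),\dots,\xi(t)\in\mathbb R^m$ are independent with density $\varrho$. The target is a plane through the origin. Since the rule commutes with rotations, we take it to be $\mathrm{sign}(\xi_1)$. Throughout, $t$ is large, $c$ and $C$ are positive constants independent of $t$ which may change from line to line, $|B|$ is the volume of a set $B$, and $\langle\cdot\rangle$ is expectation.

*Assumption 1.* We have $\varrho(\xi)\le C\mathrm e^{-c|\xi|}$, the density is continuous at $(0,u)$ for almost every $u\in\mathbb R^d$, and $\int\varrho(0,u)\,\mathrm du>0$.

This includes all nondegenerate Gaussians, their finite mixtures, and uniform distributions on convex bodies whose interior meets the target plane.

Write $z_i=\mathrm{sign}(\xi_1(i))\,\xi(i)=(s_i,u_i)\in(0,\infty)\times\mathbb R^d$. The density $p$ of $z=(s,u)$, its boundary value $f$ and a norm $h$ are given by

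$$p(s,u)=\varrho(s,u)+\varrho(-s,-u),\qquad f(u)=p(0,u),\qquad h(x)=\tfrac12\int|x\cdot u|f(u)\,\mathrm du. \tag{1}$$

Note that $f$ is even. At each presentation an index $i$ is drawn uniformly, independently of the past, and

$$w\mapsto w+\gamma z_i\qquad\text{if } w\cdot z_i\le0. \tag{2}$$

Otherwise $w$ is unchanged. Each *correction* is thus uniform among the $M(w)=\#\{i:w\cdot z_i\le0\}$ misclassified examples. We call $w$ a *solution* if $M(w)=0$.

Write $w=(a,b)\in\mathbb R\times\mathbb R^d$, let $w_n=(a_n,b_n)$ be the weights after $n$ corrections, and let $K$ be the first $n$ for which $w_n$ is a solution. It is finite by [15]. The rate $\gamma>0$ and the vector $w_0$ do not depend on $t$. We allow $w_0=0$, and exclude only the trivial case $a_0>0$, $b_0=0$. On replacing $w$ by $w/\gamma$ we may take $\gamma=1$.

### 2.2. Generalization errors

Define $\epsilon(w)=P(w\cdot z\le0)$ and $\epsilon(t,m)=\langle\epsilon(w_K)\rangle$.

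By assumption 1, $p\ge c$ on $[0,c)\times U$ for some nonempty bounded open set $U=-U$ at positive distance from $0$. By compactness there are finitely many nonempty open sets $U_j\subset U$ such that each unit vector $e$ satisfies $e\cdot u\le-c$ throughout one of them. On the appropriate $U_j$ an error occurs as soon as $as\le c|b|$. Conversely, for $a>0$ an error requires $s\le|b||u|/a$. Hence

$$\epsilon(w)\ge c\quad(a\le|b|),\qquad c|b|/a\le\epsilon(w)\le C|b|/a\quad(a>|b|), \tag{3}$$

and in both cases

$$\int 1\{w\cdot z\le0\}\,p(s,u)\,\mathrm ds\le C\epsilon(w)\,\mathrm e^{-c|u|}. \tag{4}$$

Substituting $s=\sigma|b|/a$ and using dominated convergence gives

$$\epsilon(w)\sim h(b)/a\qquad\text{as } |b|/a\downarrow0. \tag{5}$$

### 2.3. Extreme values

For $a>0$ put $x(w)=tb/a$. Then $w$ is a solution exactly when $x(w)$ lies in

$$Z_t=\{x\in\mathbb R^d: ts_i+x\cdot u_i>0\text{ for all }i\}. \tag{6}$$

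Let $\Pi$ be the Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $f(u)\,\mathrm d\sigma\,\mathrm du$, and put $Z=\{x:\sigma+x\cdot u>0\text{ for all }(\sigma,u)\in\Pi\}$. This is the zero cell of a Poisson hyperplane process [18].

*Lemma 1.* (a) For $0<y\le t$, with probability at least $1-C\mathrm e^{-cy}$ every solution has $a>0$ and $|x(w)|<y$.

(b) We have $P(Z\not\subset\{|x|<y\})\le C\mathrm e^{-cy}$, and the samples can be coupled with $\Pi$ so that $P(Z_t=Z)\to1$.

*Proof.* With the stated probability each set $(0,cy/t)\times U_j$ contains an example. Every $w$ with $t|b|\ge ya$ misclassifies one of these examples. The same argument applies to $\Pi$.

Inside $\{|x|\le y\}$ only points with $\sigma\le y|u|$ matter. On that set the points $(ts_i,u_i)$ form a binomial process whose intensity $p(\sigma/t,u)$ tends to $f(u)$ in $L^1$. It therefore converges to the restriction of $\Pi$ in total variation. Now let $y\to\infty$ slowly. □

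Under Gibbs learning $x(w)$ has density proportional to $(1+|x|^2/t^2)^{-m/2}$ on $Z_t$, so it is asymptotically uniform on $Z_t$. We shall prove the same for the rule (2).

## 3. The simple perceptron

Lemmas 2–5 describe the weights on the scale of a jump, and lemmas 6 and 7 on the scale of the hole. Put

$$r=t^{-2/(d+2)},\qquad A=tr,\qquad\delta=r^{1/8},\qquad L=C_1\log t, \tag{7}$$

where $C_1$ is so large that $tP(|z|>L)\to0$. Note that $A^2r^d=1$.

Call $w$ *near* if $a>0$ and $|x(w)|\le1/\delta$, and *far* otherwise. By (3) and (7),

$$w\text{ near},\ a\le AL^2\ \Rightarrow\ |b|\le\delta^6;\qquad w\text{ far}\ \Rightarrow\ t\epsilon(w)\ge c/\delta. \tag{8}$$

Call $z=(s,u)$, $s\ge0$, *regular* if $|z|\le L$ and either $s>1/(t\delta^2)$ or $|u|>\delta^3$. The expected number of irregular examples is at most $\mathrm o(1)+C\delta^{3d-2}\to0$.

*Lemma 2.* If $w$ is near, $z$ is regular, $w\cdot z\le a/t$ and $a+s\le AL^2$, then $w+z$ is far.

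*Proof.* We have $s\le(L/\delta+1)/t\le1/(t\delta^2)$, so $|u|>\delta^3$. Hence $|b+u|>\delta^3-\delta^6>\delta^6$, and (8) applies. □

We use the relative VC inequality [7, theorem 5.1]. For a class of finite VC dimension, with probability tending to one every set $S$ in the class satisfies

$$\big|\#\{i:z_i\in S\}-tP(S)\big|\le C\big(\sqrt{tP(S)\log t}+\log t\big). \tag{9}$$

We apply it to the sets defined by at most $2m+1$ polynomial inequalities of degree at most two. A sample is *good* if (9) holds, all examples are regular and all solutions are near. This has probability tending to one. For good samples, uniformly in $w$,

$$M(w)\sim t\epsilon(w)\ \text{ if } t\epsilon(w)\ge c/\delta;\qquad M(w)\ge \frac cL\max(1,t\epsilon(w))\ \text{ if } M(w)\ge1. \tag{10}$$

Equations (8) and (9) also give the following transfer property.

(T) From a far state, the law of the next correction and the law of $z$ conditioned on $w\cdot z\le0$ differ by at most $\delta^{1/3}$ on every box, slab or ball, in $z$ or in $u$.

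In lemmas 3 and 5 we fix a good sample for each $t$. The symbols $\mathbf P$ and $\mathbf E$ refer to the presentations only. It is convenient to continue the chain beyond $K$: at a solution we add an artificial step $z=(0,e)$ with $|e|=1$ and $b\cdot e\le0$. Then every step is regular and has $w\cdot z\le0$, and $a_n$ is nondecreasing.

*Lemma 3.* Let $1\le n=\mathrm O(A^2)$ and $0<\eta<1/2$. Then $|w_n|\le AL^2$ and:

(a) $\mathbf P(w_n\text{ is near})\le C\delta^{1/3}$ and $\mathbf P(|b_n|\le\eta)\le C\eta^d+C\delta^{1/3}$;

(b) $\sum_{j<n}\mathbf E|b_j|^3\le Cn$;

(c) if $n=n(t)\to\infty$, then $n^{-1}\sum_{j<n}\mathbf P(a_j\le D)\to0$ for each fixed $D$.

*Proof.* The first claim follows from $|w_{j+1}|^2\le|w_j|^2+L^2$.

(a) The state $w_0$ is far. From a far state the probability of $|b+u|\le\eta$ is at most $C\eta^d+\delta^{1/3}$, by (4) and (T). By lemma 2 and (8), $w_n$ can be near only if $w_{n-1}$ is far and $|b_n|\le\delta^6$. This gives the first bound. The second follows by distinguishing whether $w_{n-1}$ is near.

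(b) Conditioned on $w\cdot z\le0$, the vector $z$ has bounded moments. For $a\le|b|$ this follows from (3), and otherwise from (4) and $s\le|u|$. By (T), a correction from a far state thus has $\mathbf E|z|^4\le C+L^4\delta^{1/3}\le C$.

By (4) and (T), this correction has $|b\cdot u|\ge c|b|$ with probability at least $1/2$. Since $b\cdot u\le-as\le|a_0||z|$, we get $\mathbf E\,b\cdot u\le C-c|b|$. Now

$$|b+u|^4\le|b|^4+4|b|^2\,b\cdot u+10|b|^2|u|^2+2|u|^4,$$

so the mean increment of $|b|^4$ from a far state is at most $C-c|b|^3$. From a near state the increment is at most $(1+L)^4$. By (a), $\mathbf E|b_{j+1}|^4-\mathbf E|b_j|^4\le C-c\,\mathbf E|b_j|^3$. Sum over $j$.

(c) If $a\le D$ and $|b|\ge\eta$, then $\epsilon(w)$ is bounded below. By (T) the next correction has $s\ge c'$ with probability at least $1/2$, where $c'=c'(\eta,D)>0$. As $a_j$ is nondecreasing, the expected number of visits to such states is bounded. Use (a) and let $\eta\to0$. □

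For large $a$, the motion of $b$ will be described by the Markov kernel

$$Q\phi(b)=\int q(b,u)\phi(b+u)\,\mathrm du,\qquad q(b,u)=\frac{\max(0,-b\cdot u)f(u)}{h(b)}\qquad(b\ne0).$$

We have $q(b,u)\le C\mathrm e^{-c|u|}$, and $b\mapsto q(b,\cdot-b)$ is continuous in $L^1$. Hence $Q\phi$ is continuous off $0$ for every bounded $\phi$. Put $q_1(b)=q(b,-b)$ and $q_{k+1}=Qq_k$, so that $q_k(b)$ is the density at $0$ after $k$ steps from $b$.

*Lemma 4.* The kernel $Q$ has at most one invariant probability measure $\mu$. For this measure $\mu_0=\int q_k\,\mathrm d\mu$ is positive and independent of $k$.

*Proof.* Let $\Sigma$ be the closed support of an invariant probability measure. If $b\in\Sigma$, $u\in U$ and $b\cdot u<0$, then $b+u\in\Sigma$. It follows that

$$b\in\Sigma\setminus\{0\},\ \ u\in U,\ \ |b\cdot u|<|u|^2\quad\Rightarrow\quad b\text{ is interior to }\Sigma. \tag{11}$$

Indeed, after perturbing $u$ and changing its sign if necessary, $b\cdot u<0<(b+u)\cdot u$. So $b+u-u'\in\Sigma$ for all $u'$ close to $u$.

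Let $b\in\Sigma$ have minimal norm, and suppose $b\ne0$. Take $u\in U$ with $b\cdot u<0$. Then $|b+u|\ge|b|$ gives $|b\cdot u|\le|u|^2/2$, and (11) contradicts minimality. Thus $0\in\Sigma$.

For all $b\ne0$ and $y$ in a fixed small ball about $0$, the two-step density $\int q(b,u)q(b+u,y-b-u)\,\mathrm du$ is positive. To see this, take $u$ well inside $U$ with $b\cdot u<0$. Every invariant probability measure therefore has a positive density on that ball, and $\int q_2\,\mathrm d\mu>0$. If there were two, the positive and negative parts of their difference would be mutually singular invariant measures, which is impossible. Independence of $k$ follows from invariance. □

Put $\psi(b)=\int|b\cdot u|\,q(b,u)\,\mathrm du$ and $v=\int\psi\,\mathrm d\mu$. The next proof uses the occupation measure method of stochastic averaging [12].

*Lemma 5.* The measure $\mu$ exists and $0<v<\infty$. Let $n=n(t)\to\infty$ with $n=\mathrm O(A^2)$, and let $\phi$ be bounded and continuous off $0$. Then, in $\mathbf P$-probability,

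$$\frac1n\sum_{j<n}\phi(b_j)\to\int\phi\,\mathrm d\mu,\qquad\frac{a_n}{\sqrt n}\to\sqrt v.$$

*Proof.* Suppose $t\to\infty$, $a\to\infty$ with $a\le AL^2$, and $b\to b^*\ne0$. Then $w$ is far. By (5) and (T), the law of $(as,u)$ for the next correction converges weakly to the density $1\{0<\sigma\le-b^*\cdot u\}f(u)/h(b^*)$. Since $as\le|b||u|$ and fourth moments are bounded, for bounded continuous $\phi$ we obtain

$$\mathbf E\,\phi(b+u)\to Q\phi(b^*),\qquad\mathbf E(2as+s^2)\to\psi(b^*). \tag{12}$$

By lemma 3, the expected fraction of $j<n$ with $a_j\le D$ or $|b_j|\notin[\eta,1/\eta]$ is at most $C\eta+\mathrm o(1)$. At the other times (12) applies uniformly, with an error that is small when $D$ and $t$ are large.

Let $\nu_n$ be the empirical measure of $b_0,\dots,b_{n-1}$. By lemma 3 these random measures are tight, and their limits put no mass at $0$. The martingale $\sum_{j<n}[\phi(b_{j+1})-\mathbf E(\phi(b_{j+1})|w_j)]$ has variance $\mathrm O(n)$. Hence $\int(\phi-Q\phi)\,\mathrm d\nu_n\to0$ in probability. Every limit in law of $\nu_n$ is thus almost surely invariant. So $\mu$ exists, and $\nu_n\to\mu$ by lemma 4. Since $0<\psi(b)\le C|b|$, lemma 3(b) also gives $\int\psi\,\mathrm d\nu_n\to v\in(0,\infty)$.

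Finally, $\Delta_j=a_{j+1}^2-a_j^2=2a_js+s^2$ satisfies $|\Delta_j|\le2(|b_j|+|a_0|)|z|+|z|^2$. Lemma 3 and its proof give $\sum_{j<n}\mathbf E\Delta_j^2\le Cn$. The martingale part of $n^{-1}\sum\Delta_j$ therefore vanishes, and the exceptional times are controlled by the Cauchy–Schwarz inequality. By (12), $a_n^2/n\to v$, and we recall that $a_n\ge a_0$. □

We turn to the scale of the hole. The next lemma is an elementary moment version of the principle of Kim and Vu [11] that a polynomial is concentrated when its partial expectations are small.

*Lemma 6.* Let $F\ge0$ be a bounded function of $\kappa$ variables, and let $Y=\sum F(z_{i_1},\dots,z_{i_\kappa})$, summed over distinct indices. For $J\subset\{1,\dots,\kappa\}$, average $F$ over the variables outside $J$, take the supremum over those in $J$, and multiply by $t^{\kappa-|J|}$. Call the result $E_J$. If $E_\emptyset\le\alpha$ and $E_J\le\alpha\delta$ for all $J\ne\emptyset$, then for every integer $l\ge1$,

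$$\big\langle(Y-\langle Y\rangle)^{2l}\big\rangle\le C_{\kappa,l}\,\alpha^{2l}\delta^l.$$

*Proof.* Expand the power as a sum over $2l$ index tuples. A term vanishes if one tuple is disjoint from all the others. In the remaining terms bound $|F-\langle F\rangle|$ by $F+\langle F\rangle$. Since $\delta\ge1/t$, this function satisfies the hypotheses with $2\alpha$ in place of $\alpha$.

Fix one of the finitely many patterns of coincidences among the indices. The intersection graph of the tuples has at most $l$ components. Order each component so that every tuple but the first meets an earlier one. In reverse order, sum and average over the new indices of each tuple. The first tuple of a component contributes at most $2\alpha$, and every other tuple at most $2\alpha\delta$. □

Let $H_k(w,B)$ be the probability, given the sample, that the next $k$ steps from $w$ are genuine corrections and lead to a state $w'$ with $x(w')\in B$.

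*Lemma 7.* Fix $k\ge16d+2$, $R>1$ and a bounded box $B$. There is a constant $C$ such that, with probability tending to one,

$$H_k(w,B)\le Cr^d\qquad\text{for all far } w\text{ with } L\le a\le RA. \tag{13}$$

Moreover, in probability,

$$\sup_{L\le a\le RA,\ 1/R\le|b|\le R}r^{-d}\,\big|H_k(w,B)-(a/t)^d|B|\,q_k(b)\big|\to0. \tag{14}$$

*Proof.* In this proof $w_0=w$ is far, $L\le a\le RA$, and $w_j=w+z_{i_1}+\dots+z_{i_j}$. With the convention $0/0=0$,

$$H_k(w,B)=\sum_{i_1,\dots,i_k}1\{x(w_k)\in B\}\prod_{j=1}^k\frac{1\{w_{j-1}\cdot z_{i_j}\le0\}}{M(w_{j-1})}. \tag{15}$$

*Step 1: deterministic weights.* Replace the factors in (15) by

$$g^\pm(w,z)=\frac{1\{z\text{ regular},\ w\cdot z\le\pm t^{-2}\}}{\max(1,t\epsilon(w))}.$$

Let $Y^\pm(w,B)$ be the sum over paths with distinct indices and with $w_0,\dots,w_{k-1}$ all far. Let $Y^*(w,B)$ be the sum, with weights $g^+$, over all other paths.

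On a path of positive weight $a\le a_j\le a+kL\le(k+1)a$. Equations (8) and (4) and lemma 2 give three facts.

(i) We have $g^\pm\le1$, and $g^\pm\le C\delta$ at far states. In particular $g^\pm(w_j,z)\le C\delta+1\{|b_j|\le\delta^6\}$.

(ii) We have $t\int g^\pm(w_j,z)p(s,u)\,\mathrm ds\le C\mathrm e^{-c|u|}$. Summing and averaging over one step thus contributes at most $C$, and at most $C\eta^d$ if its $u$ is confined to a ball of radius $\eta$.

(iii) No two consecutive states are near. If $x(w_k)\in B$, then $w_k$ is near, $w_{k-1}$ is far and $|b_k|\le Ca/t\le Cr$.

*Step 2: concentration.* Split the sums according to which indices coincide. Each piece has the form in lemma 6, with one variable for each distinct index. Fix a piece and a set $J$ of its variables. Call a step *fresh* if it is the first occurrence of a variable outside $J$, and *forced* otherwise. We claim that

$$E_J\le Cr^d\delta\qquad\text{whenever some step is forced}. \tag{16}$$

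We bound forced factors by (i), using the bound $1$ unless stated otherwise, and then integrate the fresh steps in reverse order by (ii). At the last fresh step the constraint $|b_k|\le Cr$ confines $u$ to a ball of radius $Cr$, because $u$ enters $b_k$ with a positive integer coefficient. That step therefore contributes $Cr^d$. There are three cases.

• No step is fresh. By (iii) at least $k/2$ of $w_0,\dots,w_{k-1}$ are far. The product is at most $C\delta^{k/2}\le C\delta^{8d+1}=Cr^d\delta$.

• Some step is fresh and step $k$ is forced. Its factor is at most $C\delta$, since $w_{k-1}$ is far.

• Step $k$ is fresh. Let $j<k$ be the first forced step. If $j=1$, its factor is at most $C\delta$. If $j>1$, bound its factor by $C\delta+1\{|b_{j-1}|\le\delta^6\}$. Step $j-1$ is fresh, and integrating it gives $C\delta+C\delta^{6d}$.

This proves (16). If every step is fresh, the same integration gives $E_\emptyset\le Cr^d$. If in addition some $w_j$ with $1\le j<k$ is near, we gain a further factor $C\delta^{6d}$. Hence $\langle Y^\pm\rangle\le Cr^d$ and $\langle Y^*\rangle\le Cr^d\delta$. By lemma 6 and Markov's inequality, for every $l$,

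$$|Y^\pm-\langle Y^\pm\rangle|+Y^*\le Cr^d\delta^{1/4} \tag{17}$$

with probability at least $1-C_l\delta^{l/2}$. The constants are uniform in $w$.

*Step 3: the mean.* We claim that

$$\langle Y^\pm(w,B)\rangle=(a/t)^d\big(|B|\,q_k(b)+\mathrm o(1)\big) \tag{18}$$

uniformly for $b$ in compact sets not containing $0$. It suffices to consider sequences along which $b$ converges to a nonzero limit.

By (ii) and (iii), paths with $|b_j|<\eta$ for some $1\le j<k$ contribute at most $C\eta^d(a/t)^d$. For the other paths write the $j$th step as $(\sigma_j/a,u_j)$, and substitute $u_k=(a/t)x-b_{k-1}$. The last substitution has Jacobian $(a/t)^d$ and gives $x(w_k)=(a/a_k)x$, so $x$ is bounded. Including the factor $t$ for the choice of its index, the $j$th step has weight

$$\frac{1\{(a_{j-1}/a)\sigma_j+b_{j-1}\cdot u_j\le\pm t^{-2}\}\;p(\sigma_j/a,u_j)}{a\,\epsilon(w_{j-1})}\,\mathrm d\sigma_j,$$

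multiplied by the indicator of regularity, which tends to one almost everywhere.

The denominator is at least $c\eta$ by (3). The numerator is at most $C\mathrm e^{-c|u_j|}1\{\sigma_j\le|b_{j-1}||u_j|+1\}$. So dominated convergence applies. By (5) and assumption 1 the weight converges almost everywhere to $1\{\sigma_j\le-b_{j-1}\cdot u_j\}f(u_j)/h(b_{j-1})$, where now $u_k=-b_{k-1}$. Its integral over $\sigma_j>0$ is $q(b_{j-1},u_j)$. Integrating over $x\in B$ and letting $\eta\to0$ gives (18).

*Step 4: all starting points.* For good samples $H_k(w,B)=0$ when $|b|>kL+1$. Choose a deterministic $t^{-3}$-net inside the set of far states with $L\le a\le RA$ and $|b|\le kL+1$. It has at most $t^C$ points. Fix boxes $B^-\subset B\subset B^+$ whose boundaries are at positive distance from that of $B$. Taking $l$ large, (17) holds for these boxes at all net points with probability tending to one.

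Let $w'$ be a net point within $t^{-3}$ of $w$, and follow the same regular steps from both. Then $|w_j\cdot z-w'_j\cdot z|\le t^{-2}$ and $x(w_k)-x(w'_k)=\mathrm o(1)$. Also $|\epsilon(w_j)-\epsilon(w'_j)|\le Ct^{-2}$, since $a_j\ge1$. For good samples, (10) now gives

$$(1-\mathrm o(1))Y^-(w',B^-)\le H_k(w,B)\le(1+\mathrm o(1))Y^+(w',B^+)+(CL)^kY^*(w',B^+).$$

The last term is $\mathrm o(r^d)$, which proves (13). For (14), use (18) and the continuity of $q_k$, and let $B^\pm$ approach $B$. □

We can now say when and where the rule stops. Define

$$\Lambda(y)=\mu_0\int_0^y(vy')^{d/2}\,\mathrm dy'=\frac{2\mu_0v^{(m-1)/2}}{m+1}\,y^{(m+1)/2}.$$

*Theorem 1.* Under assumption 1, for every $y\in(0,\infty]$ and every convex set $B\subset\mathbb R^{m-1}$,

$$P\Big(K\le y\,t^{\frac{2(m-1)}{m+1}},\ x(w_K)\in B\ \Big|\ z_1,\dots,z_t\Big)-\frac{|B\cap Z_t|}{|Z_t|}\Big(1-\mathrm e^{-|Z_t|\Lambda(y)}\Big)\to0 \tag{19}$$

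in probability. Thus, given the examples, the final plane is asymptotically uniform among the separating planes and independent of the scaled number of corrections.

*Proof.* Use the coupling in lemma 1, and put $k=16d+3$. Every subsequence of values of $t$ has a further subsequence along which, almost surely:

• the samples are eventually good and $Z_t=Z$;

• the conclusions of lemma 7 hold for $k-1$ and $k$, for each integer $R>1$ and each half-open rational box.

It suffices to prove (19) along one such realization, for finite $y$.

The set $B\cap Z$ is bounded and convex. Approximating it from inside and outside by finite unions of boxes extends (13) and (14) to it. By lemma 2 a correction from a near state leads to a far one. So (13) for $k-1$ shows that $H_k(w,B\cap Z)\le Cr^d=CA^{-2}$ for near states with $L\le a\le RA$ as well.

Choose $R>\max(1,\sqrt{vy})$, put $\chi_j=1\{L\le a_j\le RA\}$, and for $y'\le y$ define

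$$T(y')=\sum_{j<y'A^2}\chi_jH_k(w_j,B\cap Z).$$

These sums are bounded by a constant. Let $n_1=\lceil L^3\rceil$. By lemma 5 and monotonicity of $a_j$, with $\mathbf P$-probability tending to one $\chi_j=1$ for all $n_1\le j\le yA^2$. For the same reasons $\max_{j\le yA^2}|a_j-\sqrt{vj}|/A\to0$ in probability.

By (14) and lemma 3, all but an arbitrarily small expected fraction of the terms of $T$ equal

$$A^{-2}\big[(a_j/A)^d\,|B\cap Z|\,q_k(b_j)+\mathrm o(1)\big].$$

Divide the range of $j$ into a large fixed number of equal blocks. By lemma 5 the average of $q_k(b_j)$ over each block tends to $\mu_0$. Hence $T(y')\to|B\cap Z|\Lambda(y')$ in probability. The convergence is uniform in $y'\le y$, since $T$ is monotone and $\Lambda$ is continuous.

The Markov property gives the exact identity

$$\mathbf P\big(K=j+k,\ \chi_j=1,\ x(w_K)\in B\big)=\mathbf E\big[1\{K>j\}\,\chi_j\,H_k(w_j,B\cap Z)\big].$$

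Since solutions are near, lemma 3(a) gives $\mathbf P(K\le n_1+k)\le CL^3\delta^{1/3}\to0$. Summing the identity over $j\le yA^2-k$, we obtain

$$\mathbf P\big(K\le yA^2,\ x(w_K)\in B\big)=|B\cap Z|\;\mathbf E\,\Lambda\big(\min(y,K/A^2)\big)+\mathrm o(1). \tag{20}$$

Take $B=\mathbb R^d$. By (20), any pointwise subsequential limit $\Phi$ of the distribution functions of $K/A^2$ satisfies $\Phi(y)=|Z|\int_0^y(1-\Phi)\,\mathrm d\Lambda$. Therefore $\Phi=1-\mathrm e^{-|Z|\Lambda}$. Inserting this into (20) for general $B$ proves (19). □

*Example 1.* Take $m=2$ and standard Gaussian inputs. Then $Z=(-\pi E',\pi E)$ with independent standard exponential variables $E,E'$. The kernel $Q$ jumps in the direction of $0$ by a length with density $u\mathrm e^{-u^2/2}$. The identity

$$\int_0^\infty(y+2u)\,\mathrm e^{-(u^2+(y+u)^2)/2}\,\mathrm du=\mathrm e^{-y^2/2}$$

shows that $\mu$ is standard Gaussian. So $\mu_0=1/\sqrt{2\pi}$, $v=1$ and

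$$P(K>yt^{2/3})\to\Big(1+\tfrac{\sqrt{2\pi}}3\,y^{3/2}\Big)^{-2}.$$

*Theorem 2.* Under assumption 1,

$$\lim_{t\to\infty}t\,\epsilon(t,m)=G:=\Big\langle\frac1{|Z|}\int_Zh(x)\,\mathrm dx\Big\rangle.$$

If $m=2$, then $G=2/3$ for every input density. If $m\ge3$, then

$$0.588\,(m-1)<G<\tfrac23(m-1),$$

and the upper bound is the supremum over input densities. In particular, $G$ then depends on the density.

*Proof.* By theorem 1 and (5), $t\epsilon(w_K)$ converges in law to $h(X)$, where $X$ is uniform in $Z$. Lemma 1(a) and (3) give uniform integrability, and the limit follows.

For the bounds we compare error with entropy, as in [9]. Let $\Theta$ be the intensity measure of the planes $\Gamma=\{x:\sigma+x\cdot u=0\}$. Since $f$ is even, $\Theta$ is the image of $\frac12f(u)\,\mathrm d\sigma\,\mathrm du$ with $\sigma\in\mathbb R$, and it is translation invariant. The planes separating $0$ from $x$ have measure $h(x)$. Let $\theta_\Gamma$ be the fraction of the volume of $Z$ on the same side of $\Gamma$ as $0$. Then $G=\langle\int(1-\theta_\Gamma)\,\mathrm d\Theta\rangle$.

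Next let planes arrive in time at rate $\Theta$. The zero cell at time $\lambda$ has the law of $Z/\lambda$. The variable $\log|Z|$ is integrable, by lemma 1(b) and because the distance from $0$ to the nearest plane is exponentially distributed. Between times $1$ and $2$ the mean log-volume falls by $d\log2$. Summing the jumps by Mecke's formula [18], the same fall equals $\int_1^2\lambda^{-1}\langle\int-\log\theta_\Gamma\,\mathrm d\Theta\rangle\,\mathrm d\lambda$. Hence $\langle\int-\log\theta_\Gamma\,\mathrm d\Theta\rangle=d$. This is Amari's identity [1] in Poisson form.

By stationarity, any $\Psi\ge0$ satisfies

$$\int\big\langle1\{x\in Z\}\Psi(Z-x)/|Z|\big\rangle\,\mathrm dx=\int\big\langle1\{-x\in Z\}\Psi(Z)/|Z|\big\rangle\,\mathrm dx=\langle\Psi(Z)\rangle.$$

So the origin may be replaced by a uniform point of $Z$. With $\mathcal H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, this gives

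$$G=\Big\langle\int2\theta_\Gamma(1-\theta_\Gamma)\,\mathrm d\Theta\Big\rangle,\qquad d=\Big\langle\int\mathcal H(\theta_\Gamma)\,\mathrm d\Theta\Big\rangle. \tag{21}$$

Fix $Z$ and $u\neq0$, and let $I(\theta)$ be the density of $X\cdot u$ at its $\theta$-quantile. That density is log-concave by Brunn's theorem. Since $I'$ is its logarithmic derivative, $I$ is concave (cf [6]). The ratio of the two integrals over $\sigma$ in (21) is

$$\frac{\int_0^{1/2}2\theta(1-\theta)W(\theta)\,\mathrm d\theta}{\int_0^{1/2}\mathcal H(\theta)W(\theta)\,\mathrm d\theta},\qquad W(\theta)=\frac1{I(\theta)}+\frac1{I(1-\theta)}. \tag{22}$$

On $(0,1/2]$ the function $W$ is nonincreasing, being convex and symmetric about $1/2$. The function $\theta W(\theta)$ is nondecreasing, because $I(\theta)/\theta$ and $I(1-\theta)/\theta$ are nonincreasing. Also

$$\frac{\mathcal H(\theta)}{\theta(1-\theta)}=\sum_{n\ge0}\frac{\theta^n+(1-\theta)^n}{n+1}$$

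is strictly decreasing there. By Chebyshev's integral inequality, (22) lies between its values for $W=1/\theta$ and $W=1$. These are

$$\frac{3/4}{\log2+\pi^2/12-\frac12(\log2)^2}>0.588\qquad\text{and}\qquad\frac23.$$

The upper value is attained exactly when $W$ is constant. This is always so for $d=1$. For $d\ge2$ and almost every $u$, the density of $X\cdot u$ vanishes at the ends of its range, since $Z$ is a polytope. Then $W$ is not constant.

Finally, let $\xi_1$ be standard Gaussian and let $(\xi_2,\dots,\xi_m)$ be independent of it and uniform on the balls of radius $\eta$ about the $2d$ signed coordinate vectors. Couple the processes $\Pi$ by shrinking these balls. As $\eta\to0$, $Z$ tends almost surely to a product of $d$ independent intervals and $h$ to a multiple of $\sum|x_i|$. The limiting value of the expression defining $G$ is $2d/3$, by the case $d=1$. Fatou's lemma gives the assertion about the supremum. □

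*Remark 1.* The limit of $x(w_K)$ is an interior point of $Z$. So, on the scale $1/t$, the final plane passes through no example, however small the fixed rate $\gamma$ is. Letting $\gamma\to0$ first, with $w_0\ne0$, is a different limit.

*Remark 2.* The universality assumed in [8] holds for the rule when $m=2$ and fails when $m\ge3$, though by less than 12%. The replica coefficient $0.62$ lies inside the range of theorem 2.

## 4. Perceptron with a threshold

In [8] the target is $\mathrm{sign}(\xi_1)$, but the learner also has a threshold, trained as the weight of a constant input. The signed examples are then $z_i=\mathrm{sign}(\xi_1(i))(\xi(i),1)$, and they have no density in $\mathbb R^{m+1}$.

*Theorem 3.* Let $\xi$ satisfy assumption 1. Suppose that the initial threshold is an integer multiple of $\gamma$ and that $w_0$ is not a positive multiple of the target; for example, $w_0=0$. Then, with probability tending to one, the final threshold is exactly zero. Theorems 1 and 2 hold for the remaining weights, with the same $Z_t$ and $G$ and with new positive constants $\mu_0$ and $v$.

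*Proof.* Take $\gamma=1$. Now $b$ and $u$ lie in $\mathbb R^d\times\mathbb Z$. Read $\mathrm du$ as Lebesgue measure times counting measure, and put $p(s,u',\pm1)=\varrho(\pm s,\pm u')$, with $p=0$ on the other layers. Again $f$ is even. For $U$ we take a suitable open ball in the layer $+1$ together with its negative.

The set $U$ spans $\mathbb R^{d+1}$, so the sets $U_j$ exist. Thus (3)–(5) and lemma 1(a) hold for all weights in $\mathbb R^{m+1}$. Small balls of radius $\eta$ still have measure at most $C\eta^d$. Hyperplanes through $0$ meet the layers $\pm1$ in null sets, so by compactness thin slabs about them have uniformly small mass under (4). These facts, together with (9) in one more dimension, are what the proofs of lemmas 2 and 3 require.

In lemma 4, property (11) holds relative to $\mathbb R^d\times\mathbb Z$. It shows that a point of $\Sigma$ of minimal norm has the form $(0,j)$. Suppose $j\ge1$; the case $j\le-1$ is symmetric. Take $u=(u',-1)\in U$. Then $(u',j-1)\in\Sigma$, and minimality gives $2j\le|u|^2$. Every point $y$ on the segment from $(u',j-1)$ to $(0,j-1)$ therefore has $|y\cdot u|<|u|^2$. Since $\Sigma$ is closed, (11) shows that it contains the whole segment, contradicting minimality. Hence $0\in\Sigma$. The rest of lemma 4 and lemma 5, which do not use aperiodicity, are unchanged.

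By (8), a near state with $a\le AL^2$ has $|b|<1$, and so has zero threshold. We therefore take $B$, $Z_t$ and the variable $x$ of step 3 in $\mathbb R^d\times\{0\}$, and choose the net of step 4 layer by layer. The proofs of lemma 7 and theorem 1 then apply. On this subspace $Z_t$ and $h$ coincide with those of section 2. Lemma 1(a) again gives uniform integrability, so $G$ is the same. □

For two inputs and zero initial weights the error is thus asymptotic to $2/(3t)$, whereas the worst learning assumption of [8] gives $2/t$.

## 5. Conclusions

With random presentation and a fixed number of inputs, the perceptron rule stops long before Novikoff's bound forces it to, and it stops at an asymptotically uniform solution. Gibbs learning is therefore the limiting behaviour of the rule itself, and this determines the exact form of its generalization error.

Several questions remain. Our estimates are not uniform in $m$ and say nothing about $m$ proportional to $t$. They do not cover presentation in a fixed cyclic order, where the motion is deterministic given the examples. Nor do they cover a target with nonzero threshold, or an initial threshold off the lattice. It would also be interesting to know whether error correction in multilayer networks finds its solutions by the same mechanism.
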